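# Minimax Stochastic Trace Estimation for Nonsymmetric Monotone Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Hutch++ has been proposed for divergence-based generative modeling because its relative variance with $m$ matrix-vector products is $O(m^{-2})$ on symmetric positive semidefinite (PSD) matrices. Network Jacobians, however, are generally not symmetric. We assume only that the symmetric part is PSD and that the skew part, or curl, has Schatten-$q$ norm at most $\kappa$ times the trace. If at most $\ell$ of the $m$ products use the transpose, the minimax relative mean squared error over all dimensions is

$$\frac1m\min\Big\{\frac1{\ell+1},\ \frac1m+\frac{\kappa}{m^{1/q}}\Big\},$$

up to factors depending only on $q\in[1,\infty]$. For $\ell=0$, Hutch++ attains this rate when $q\le2$. When $q>2$ and $\kappa>0$, its worst-case relative variance is $6/m$, three times that of Hutchinson's estimator, and we give other unbiased estimators that attain the rate. Finally, when the curl is unrestricted and the transpose is unavailable, a rescaled Hutchinson estimator with orthonormal probes is exactly minimax among all adaptive estimators.

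## 1 Introduction

Continuous normalizing flows (Chen et al., 2018; Grathwohl et al., 2019) and Schrödinger bridge models (Chen et al., 2022) are trained with objectives that contain the trace of a Jacobian. The usual approximation is Hutchinson's estimator, whose variance decays like $1/m$ in the number of Jacobian-vector products. Liu et al. (2025) replaced it with Hutch++ (Meyer et al., 2021) and carried the resulting $O(m^{-2})$ variance through to the log-likelihood.

Their analysis assumes a symmetric PSD Jacobian. Symmetry means that the vector field is a gradient, which trained score networks measurably are not (Chao et al., 2023). The natural relaxation is *monotonicity*, which asks only that the symmetric part be PSD. The added skew part contributes nothing to the divergence and does not affect Hutchinson's estimator. One might therefore expect the $m^{-2}$ rate to survive, perhaps with a better algorithm.

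We show that in general it does not, unless the algorithm multiplies by both the Jacobian and its transpose. The curl hides the directions that deflation needs to find. Our contributions, all for monotone matrices, are as follows.

- We determine the minimax rate jointly in the budget, the number of transposed products, and the Schatten norm of the curl (Theorem 5.3). For example, with no transposed products and a curl of Frobenius norm at most the trace, the rate is $m^{-3/2}$.
- We show that Hutch++ is rate-optimal among transpose-free methods for $q\le2$. For $q>2$, an arbitrarily small curl removes all of its worst-case advantage (Proposition 5.4).
- We construct a transpose-free estimator that keeps the $m^{-2}$ rate in every dimension, given that the curl has operator norm $O(1/m)$ relative to the trace. It needs no QR decomposition (Proposition 5.2).
- For unrestricted curl and no transposed products, we compute the minimax risk exactly: it is $2(D-m)/(D(m+2))$ in dimension $D\ge m$ (Theorem 5.5).

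## 2 Related Works

**Variance-Reduced Trace Estimation.** Hutch++, Nyström++ (Persson et al., 2022) and XTrace (Epperly et al., 2024) reach the $m^{-2}$ rate on symmetric PSD matrices. For general matrices, the guarantees of Meyer et al. (2021) and Woodruff et al. (2022) involve Schatten norms or singular value tails of the whole matrix. On our class, the tail bound gives $O(m^{-2}+\kappa^2m^{-2/q})$ for $q\le2$ and nothing dimension-free for $q>2$.

**Query Lower Bounds.** The $m^{-2}$ term in our lower bound is the known barrier for symmetric matrices (Meyer et al., 2021; Jiang et al., 2021; Woodruff et al., 2022). The dependence on $\kappa$, $q$ and $\ell$ is our contribution. Our proof combines the hidden Wishart technique of Braverman et al. (2020) with Gaussian masking in the spirit of Simchowitz et al. (2018).

The closest precedent for Theorem 5.5 is Wimmer et al. (2014), whose oracle returns only the scalar $v^\top Av$. They prove that orthonormal probes are exactly optimal among linear, nonadaptive, unbiased estimators, and give order-optimal lower bounds for adaptive ones. We borrow their rotation argument. Our oracle returns the whole vector $Av$, and our exact constant holds for all estimators.

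**Transpose-Free Computation.** Access to the transpose is known to matter for operator recovery (Boullé et al., 2024) and linear systems (Dereziński et al., 2026). Halikias et al. (2026) show that it is also needed for the Hutch++ speedup in estimating the Frobenius norm. There the relevant matrix is $A^\top A$, so Hutch++ cannot be run without the transpose. For $\mathrm{Tr}(A)$ it can, and the question is how much accuracy remains.

## 3 Preliminaries

### 3.1 Divergence and Curl

Along a flow $\dot z=f(z,t)$, the log-density changes by

$$-\int_0^1\mathrm{Tr}\Big(\frac{\partial f}{\partial z}\Big)\,dt. \tag{1}$$

We split a Jacobian $A\in\mathbb R^{D\times D}$ as

$$A=S+K,\qquad S=\tfrac12(A+A^\top),\qquad K=\tfrac12(A-A^\top),$$

and write $\tau=\mathrm{Tr}(A)=\mathrm{Tr}(S)$. We call $K$ the *curl*, and call $A$ *monotone* if $S\succeq0$. The Schatten-$q$ norm is $\|\cdot\|_q$, so $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty$ is the operator norm. The Euclidean norm of a vector is $|\cdot|$. For $q\in[1,\infty]$ and $\kappa\ge0$, let $\mathcal A_q(\kappa)$ be the set of monotone matrices of all dimensions with $\tau>0$ and $\|K\|_q\le\kappa\tau$.

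### 3.2 Query Model

For integers $m\ge1$ and $0\le\ell\le m$, an *$(m,\ell)$-estimator* obtains at most $m$ exact products $Av$ or $A^\top v$, of which at most $\ell$ are of the second kind. It may be randomized, adaptive, nonlinear and biased, and it knows $D$, $q$ and $\kappa$. The minimax risk is

$$\mathcal R_q(m,\ell,\kappa)=\inf_T\ \sup_{A\in\mathcal A_q(\kappa)}\frac{\mathbb E(T-\tau)^2}{\tau^2}.$$

The two kinds of product correspond to forward-mode and reverse-mode differentiation. Their roles can be exchanged, because $\mathcal A_q(\kappa)$ is closed under transposition.

### 3.3 Hutchinson and Hutch++

All probes and sketches have independent standard Gaussian entries unless stated otherwise. Hutchinson's estimator $H_m(A)=\frac1m\sum_ig_i^\top Ag_i$ is unbiased with variance $2\|S\|_F^2/m$. For monotone $A$ this is at most $2\tau^2/m$.

Hutch++ with $m=3n$ draws $\Omega\in\mathbb R^{D\times n}$, takes an orthonormal basis $Q$ for the range of $A\Omega$, and returns

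$$\mathrm{Tr}(Q^\top AQ)+H_n(PAP),\qquad P=I-QQ^\top. \tag{2}$$

This is the estimator used by Liu et al. (2025). It has $\ell=0$.

## 4 Trace Estimation in the Presence of Curl

### 4.1 Deflation with Powers of the Jacobian

Power iteration for a nonsymmetric matrix normally alternates $A$ and $A^\top$, since the powers of a large matrix can vanish. Monotonicity rules out this collapse, through Landau–Kolmogorov inequalities for dissipative operators (Kato, 1971; Chernoff, 1979).

We therefore define *depth-$s$ Hutch++* by Equation 2, with $Q$ spanning the range of $A^s\Omega$. It uses at most $(s+2)n$ products, none transposed. Depth one is ordinary Hutch++.

### 4.2 Deflation with Inner Products

When only $\|K\|_\infty$ is bounded, the curl can dominate $A^s\Omega$ at any fixed depth as $D$ grows. However, the identity

$$u^\top Sv=\tfrac12(u^\top Av+v^\top Au) \tag{3}$$

gives exact $S$-inner products between queried vectors. We use these to evaluate a Nyström approximation of $S$ without forming its range.

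Draw $X\in\mathbb R^{D\times k}$ and $g_1,\dots,g_n\in\mathbb R^D$. Query $Y=AX$, $AY$, and each $Ag_i$. For a ridge $\nu>0$, put $M=(X^\top SX+\nu I)^{-1}$ and return

$$T_{\rm Gram}=\mathrm{Tr}(MX^\top SY)+\frac1n\sum_{i=1}^n\Big[g_i^\top Sg_i-(X^\top Sg_i)^\top M(X^\top Sg_i)\Big]. \tag{4}$$

Equation 3 supplies every term. The cost is $2k+n$ products in two rounds, none transposed.

Nyström++ applied to $S$ would use the unavailable matrix $SX$ in place of $Y$. We show that the substitution introduces no bias and that the ridge controls its variance.

If $k$ transposed products are allowed, we can take $Y=SX$, compute $X^\top SY=Y^\top Y$, and use $\nu=0$ with a pseudoinverse. We call this *symmetrized Nyström++*. It also costs $2k+n$ products.

## 5 Theoretical Analysis

The proofs of the propositions and theorems are in the supplementary materials.

### 5.1 Error Analysis for the Estimators

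**Proposition 5.1.** *Let $A$ be monotone, $1\le q<\infty$, $s=\lceil q/2\rceil$, $n\ge4s$ and $k=\lfloor n/(4s)\rfloor$. Depth-$s$ Hutch++ is unbiased, with variance at most*

$$\frac{132\,s\,\tau}{n}\Big(\frac\tau k+\frac{\|K\|_q}{k^{1/q}}\Big).$$

**Proposition 5.2.** *Let $A$ be monotone and $\nu>0$. Then $T_{\rm Gram}$ is unbiased and*

$$\mathrm{Var}[T_{\rm Gram}]\le\frac{2\tau(\nu+3\tau)}{kn}+\frac{\tau\|K\|_\infty^2}{\nu}.$$

*Symmetrized Nyström++ is unbiased, with variance at most $6\tau^2/(kn)$.*

In particular, given a bound $b>0$ on $\|K\|_\infty$, the choice $k=n=m/3$ and $\nu=kb$ yields variance at most $54\tau^2/m^2+9b\tau/m$. This holds however large $\|K\|_F$ is.

### 5.2 The Minimax Rate

Define

$$\Phi_q(m,\ell,\kappa)=\frac1m\min\Big\{\frac1{\ell+1},\ \frac1m+\frac{\kappa}{m^{1/q}}\Big\}.$$

**Theorem 5.3.** *For all $q\in[1,\infty]$, $\kappa\ge0$, $m\ge1$ and $0\le\ell\le m$,*

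$$c\,\Phi_q(m,\ell,\kappa)\le\mathcal R_q(m,\ell,\kappa)\le C_q\,\Phi_q(m,\ell,\kappa).$$

*Here $c>0$ and $C_\infty$ are absolute constants, and $C_q=O(q^4)$ for finite $q$. Unbiased estimators attain the upper bound. The lower bound holds in each dimension $D\ge C_0m$, for an absolute constant $C_0$.*

For $\kappa=1$ and $\ell=0$, relative root mean squared error $\varepsilon$ therefore takes $\Theta_q(\varepsilon^{-2q/(q+1)})$ products. This is $\varepsilon^{-1}$ for the nuclear norm, $\varepsilon^{-4/3}$ for the Frobenius norm, and $\varepsilon^{-2}$ for the operator norm. In the last case, restoring the $m^{-2}$ rate requires a constant fraction of all products to be transposed.

**Proposition 5.4.** *Let $m$ be a positive multiple of three. For $1\le q\le2$, the relative variance of Hutch++ on $\mathcal A_q(\kappa)$ is at most an absolute constant times $\mathcal R_q(m,0,\kappa)$. For $2<q\le\infty$ and every $\kappa>0$, its supremum over $\mathcal A_q(\kappa)$ equals $6/m$.*

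Thus the bound $18/(m(m-3))$ in Lemma 5.2 of Liu et al. (2025) needs its symmetry assumption. For $m>6$ and large $D$, it fails under skew perturbations of arbitrarily small operator norm.

### 5.3 Exact Optimality of Hutchinson's Estimator

**Theorem 5.5.** *Let $1\le m\le D$. Over all $(m,0)$-estimators and all monotone $A\in\mathbb R^{D\times D}$ with $\tau>0$,*

$$\inf_T\sup_A\frac{\mathbb E(T-\tau)^2}{\tau^2}=\frac{2(D-m)}{D(m+2)},\qquad \inf_{T\ \rm unbiased}\sup_A\frac{\mathrm{Var}[T]}{\tau^2}=\frac{2(D-m)}{m(D+2)}.$$

*If $V\in\mathbb R^{D\times m}$ has uniformly random orthonormal columns, these values are attained by $\frac{D+2}{m+2}\mathrm{Tr}(V^\top AV)$ and $\frac Dm\mathrm{Tr}(V^\top AV)$, respectively.*

There are no hidden constants, so the result is informative at the small budgets used in training.

### 5.4 Consequence for Divergence-Based Likelihoods

**Corollary 5.6.** *Suppose a procedure estimates Equation 1 using $N\ge1$ operations in total. Each is an evaluation of $f$ or a Jacobian product, at any state and time, and at most $\ell\le N$ are transposed products. Then its relative mean squared error is at least $c\,\Phi_q(N,\ell,\kappa)$ for some linear field with Jacobian in $\mathcal A_q(\kappa)$, started at $z(0)=0$.*

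Indeed, for $f(z,t)=Az$ the trajectory stays at zero, the target is $-\tau$, and each operation is one product with $A$ or $A^\top$. Theorem 5.3 then applies. The bound covers every schedule for freezing and refreshing a QR basis.

## 6 Conclusions

For monotone Jacobians, the attainable variance reduction is determined by the size of the curl and the number of transposed products. With both modes of differentiation, symmetrizing before deflating restores the $m^{-2}$ rate. With one mode, the best possible gain shrinks as the curl grows, and it vanishes when the curl is unrestricted.

# Supplementary Materials

## A Proofs for Theoretical Analysis

### A.1 Proof of Proposition 5.1

The first lemma is a Landau–Kolmogorov inequality. We include its classical proof to make the constant explicit.

**Lemma A.1.** *If $B$ is monotone, $|u|=1$ and $s\ge1$ is an integer, then $u^\top Bu\le11s\,|B^su|^{1/s}$.*

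*Proof.* The case $s=1$ is Cauchy–Schwarz. Let $s\ge2$ and take any $a>|B^su|^{1/s}$. Monotonicity gives $\|e^{-tB}\|_\infty\le1$ for $t\ge0$. Hence $\varphi(t)=u^\top e^{-tB}u$ satisfies $|\varphi|\le1$ and $|\varphi^{(s)}|\le a^s$ on $[0,\infty)$.

Let $p$ be the Taylor polynomial of $\varphi$ of degree $s-1$ at zero, and let $h=s/(ea)$. On $[0,h]$ we have $|p|\le1+(s/e)^s/s!\le2$. Markov's inequality for polynomials gives

$$u^\top Bu=|p'(0)|\le\frac{2(s-1)^2}{h}\max_{[0,h]}|p|\le4esa.$$

Let $a$ decrease to $|B^su|^{1/s}$. ∎

We also use the following result, specialized to oversampling equal to the target rank.

**Theorem A.2** (Halko et al., 2011, Theorem 10.6). *Let $B\in\mathbb R^{D\times D}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $2\le r\le D/2$. If $\Omega\in\mathbb R^{D\times2r}$ is standard Gaussian and $P$ projects onto the orthogonal complement of the range of $B\Omega$, then*

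$$\mathbb E\|PB\|_\infty\le\Big(1+\sqrt{\tfrac r{r-1}}\Big)\sigma_{r+1}+e\sqrt{\tfrac2r}\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$

Given $Q$, Equation 2 is unbiased with variance $2\|PSP\|_F^2/n$. Apply Lemma A.1 to $B=A^\top$ and to unit vectors in the range of $P$. Since $PSP$ is PSD with trace at most $\tau$,

$$\|PSP\|_F^2\le\tau\|PSP\|_\infty\le11s\,\tau\,\|PA^s\|_\infty^{1/s}. \tag{5}$$

It remains to approximate $A^s$. Let $B_k$ denote a rank-$k$ truncated singular value decomposition of a matrix $B$. For $1\le p\le2s$, the bound $\sigma_k(B)\le k^{-1/p}\|B\|_p$ gives

$$\|B-B_k\|_\infty\le\frac{\|B\|_p}{k^{1/p}},\qquad\|B-B_k\|_{2s}\le k^{1/(2s)}\frac{\|B\|_p}{k^{1/p}}.$$

Apply this to $S$ with $p=1$ and to $K$ with $p=q$. With $\rho=\tau/k+\|K\|_qk^{-1/q}$, we obtain $A=L+\Delta$, where

$$\operatorname{rank}L\le2k,\qquad\|\Delta\|_\infty\le\rho,\qquad\|\Delta\|_{2s}\le k^{1/(2s)}\rho.$$

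The matrix $A^s-\Delta^s=\sum_{i=0}^{s-1}\Delta^iLA^{s-1-i}$ has rank at most $r=2ks$. Also $\|\Delta^s\|_\infty\le\rho^s$, and Hölder's inequality for Schatten norms gives $\|\Delta^s\|_F\le\sqrt k\,\rho^s$.

Since $n\ge2r$ and extra sketch columns only reduce the residual, Theorem A.2 yields

$$\mathbb E\|PA^s\|_\infty\le(1+\sqrt2+e)\rho^s\le6\rho^s.$$

If $2r>D$, the same bound holds because $PA^s=0$ almost surely. Jensen's inequality gives $\mathbb E\|PA^s\|_\infty^{1/s}\le6\rho$, and Equation 5 completes the proof. ∎

### A.2 Proof of Proposition 5.2

Put $R=S-SXMX^\top S$ and $Z=\mathrm{Tr}(KXMX^\top S)$. Substituting $Y=SX+KX$ in Equation 4 gives

$$T_{\rm Gram}-\tau=Z+\frac1n\sum_{i=1}^n\big(g_i^\top Rg_i-\mathrm{Tr}R\big).$$

Given $X$, the average has mean zero and variance $2\|R\|_F^2/n$. For symmetrized Nyström++, the same identity holds without $Z$. The proposition thus follows from the next two lemmas. The first uses a trace-decrement argument like the one for randomly pivoted Cholesky (Chen et al., 2025).

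**Lemma A.3.** *For $\nu\ge0$, we have $\mathbb E\|R\|_F^2\le\tau(\nu+3\tau)/k$.*

*Proof.* Let $R_j$ be the residual formed from the first $j$ columns of $X$, so that $R_0=S$ and $R_k=R$. Eliminating one pivot at a time in the PSD matrix

$$\begin{pmatrix}X^\top SX+\nu I&X^\top S\\ SX&S\end{pmatrix}$$

shows that

$$R_{j+1}=R_j-\frac{R_jxx^\top R_j}{\nu+x^\top R_jx},$$

where $x$ is column $j+1$ and $0/0=0$. In particular $0\preceq R_{j+1}\preceq R_j$, so the Frobenius norms are nonincreasing.

Condition on $R_j$, and put $a=x^\top R_j^2x$ and $b=\nu+x^\top R_jx$. Gaussian moments give $\mathbb Ea=\|R_j\|_F^2$ and

$$\mathbb E[ab]=(\nu+\mathrm{Tr}R_j)\|R_j\|_F^2+2\,\mathrm{Tr}R_j^3\le(\nu+3\tau)\|R_j\|_F^2.$$

The trace decreases by $a/b$, and $(\mathbb Ea)^2\le\mathbb E[a/b]\,\mathbb E[ab]$. Removing the conditioning,

$$\mathbb E[\mathrm{Tr}R_j-\mathrm{Tr}R_{j+1}]\ge\frac{\mathbb E\|R_j\|_F^2}{\nu+3\tau}\ge\frac{\mathbb E\|R\|_F^2}{\nu+3\tau}.$$

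The $k$ decrements sum to at most $\tau$. ∎

**Lemma A.4.** *For $\nu>0$, we have $\mathbb EZ=0$ and $\mathbb EZ^2\le\tau\|K\|_\infty^2/\nu$.*

*Proof.* By rotation invariance, take $S=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1\ge\dots\ge\lambda_D\ge0$. Let $x_i\in\mathbb R^k$ be the rows of $X$. Then $M^{-1}=\nu I+\sum_i\lambda_ix_ix_i^\top$, and skewness of $K$ gives

$$Z=\sum_{i<j}K_{ij}(\lambda_i-\lambda_j)\,x_i^\top Mx_j.$$

All moments are finite because $\|M\|_\infty\le1/\nu$. Changing the sign of one row preserves both $M$ and the law of $X$. Hence each summand has mean zero, and distinct summands are uncorrelated.

Fix $i<j$. We may assume $\lambda_i>0$, since otherwise the summand vanishes. Let $M'$ be defined like $M$ with the term $\lambda_jx_jx_j^\top$ omitted. The Sherman–Morrison formula gives

$$Mx_j=\frac{M'x_j}{1+\lambda_jx_j^\top M'x_j}.$$

Since $x_j$ is independent of $(M',x_i)$,

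$$\mathbb E(x_i^\top Mx_j)^2\le\mathbb E|M'x_i|^2\le\frac1\nu\,\mathbb E[x_i^\top M'x_i]\le\frac1{\nu\lambda_i}.$$

The last step uses $(M')^{-1}\succeq\nu I+\lambda_ix_ix_i^\top$. As $(\lambda_i-\lambda_j)^2\le\lambda_i^2$,

$$\mathbb EZ^2\le\frac1\nu\sum_i\lambda_i\sum_jK_{ij}^2\le\frac{\tau\|K\|_\infty^2}\nu.\qquad∎$$

### A.3 Proof of Theorem 5.3

**Upper bound.** It suffices to attain each of the two terms in the minimum.

For the first term, use Hutchinson's estimator if $\ell=0$ or $m<3$. Otherwise use symmetrized Nyström++ with $n=\lfloor m/3\rfloor$ and $k=\min\{\ell,n\}$. The relative variance is $O(1/(m(\ell+1)))$.

For the second term and finite $q$, let $s=\lceil q/2\rceil$. If $m<4s(s+2)$, Hutchinson's estimator has relative variance $O(q^2/m^2)$. Otherwise use Proposition 5.1 with $n=\lfloor m/(s+2)\rfloor$. Then $n\ge m/(6s)$ and $k\ge m/(48s^2)$, so the relative variance is

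$$O(q^4)\,\big(m^{-2}+\kappa m^{-1-1/q}\big).$$

For $q=\infty$ we may assume $m\ge6$, by using Hutchinson's estimator otherwise. We may also assume $\kappa\ge1/m$, by enlarging the class. Spend three products on an independent pilot estimate $\hat\tau=H_3(A)$. The ratio $\hat\tau/\tau$ is a convex combination of $\chi_3^2/3$ variables. Hence $\mathbb E\hat\tau=\tau$ and, by convexity, $\mathbb E[1/\hat\tau]\le3/\tau$.

Apply Proposition 5.2 conditionally, with $k=n=\lfloor(m-3)/3\rfloor\ge m/8$ and $\nu=k\kappa\hat\tau$. The estimator is unbiased, with relative variance at most $6/k^2+5\kappa/k$.

**Lower bound.** Call a skew matrix *standard* if its entries above the diagonal are independent $N(0,1)$ variables. This law is invariant under orthogonal conjugation. We use the random input

$$A=GG^\top+\sigma W,$$

where $G\in\mathbb R^{D\times r}$ is standard Gaussian and $W$ is an independent standard skew matrix. Here $\tau=\|G\|_F^2$.

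**Lemma A.5.** *Let $D\ge2m$. Suppose that either (i) $\sigma=0$ and $r=2m$, or (ii) $\sigma=2\sqrt D$ and $r\ge\max\{1,2\ell\}$. Then every $(m,\ell)$-estimator satisfies $\mathbb E(T-\tau)^2\ge Dr/16$.*

*Proof.* Fix the estimator's random seed. We strengthen the oracle so that it offers two operations:

- An *ordinary query* is a unit vector $v$ orthogonal to all earlier ordinary queries. It returns $Av$ and $G^\top v$.
- An *exact query* is a vector $u$ in the span of the ordinary queries. It returns $GG^\top u$.

By linearity, a product $Au$ costs at most one ordinary query. A product $A^\top u=2GG^\top u-Au$ costs at most one of each. It therefore suffices to treat at most $m$ ordinary and $\ell$ exact queries. In case (i), $A$ is symmetric and no exact queries are needed.

Let the columns of $V$ be the ordinary queries made so far. Let $U$ be an orthonormal basis of their complement, chosen from the transcript. We prove the following by induction.

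*Claim. Given the transcript, the rows of $U^\top G$ are independent Gaussian vectors with a common covariance $\Sigma\preceq I_r$, and $U^\top WU$ is an independent standard skew matrix.*

The rows may have different means. The claim holds initially with $\Sigma=I_r$, and its validity does not depend on the choice of $U$.

For a new ordinary query $v$, choose $U=[v,U']$. The revealed vector $x=G^\top v$ is the first row of $U^\top G$, so it is independent of the other rows and of $U^\top WU$. The components

$$V^\top Av=2(V^\top G)x-(AV)^\top v,\qquad v^\top Av=|x|^2$$

are then already known. The remaining information is

$$U'^\top Av=(U'^\top G)x+\sigma U'^\top Wv.$$

The vector $U'^\top Wv$ is standard Gaussian and independent of $(U^\top G,U'^\top WU')$. Thus each remaining row is observed through the same functional $x$, with independent noise of variance $\sigma^2$. The claim persists, with

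$$\Sigma\leftarrow\Sigma-\frac{\Sigma xx^\top\Sigma}{\sigma^2+x^\top\Sigma x},\qquad 0/0=0.$$

An exact query observes each row of $U^\top G$ through the known functional $x=G^\top u$, without noise. It gives the same update with $\sigma=0$. This proves the claim.

Since $\Sigma\preceq I$, each update lowers $\mathrm{Tr}\Sigma$ by at most one. In case (i), the final covariance therefore has $\mathrm{Tr}\Sigma\ge r-m=r/2$.

In case (ii), an ordinary query $v$ lowers the trace by at most $|G^\top v|^2/\sigma^2$. The ordinary queries are orthonormal, so these amounts sum to at most $\|G\|_F^2/\sigma^2$, *however the queries are chosen*. Hence

$$\mathbb E\,\mathrm{Tr}\Sigma\ge r-\ell-\frac{Dr}{\sigma^2}\ge\frac r4.$$

In both cases, $\mathbb E\|\Sigma\|_F^2\ge(\mathbb E\,\mathrm{Tr}\Sigma)^2/r\ge r/16$.

Finally, $\tau=\|V^\top G\|_F^2+\|U^\top G\|_F^2$, and the first term is known. For $\gamma\sim N(\mu,\Sigma)$ we have $\mathrm{Var}|\gamma|^2=2\|\Sigma\|_F^2+4\mu^\top\Sigma\mu$. At least $D-m$ independent rows remain, so

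$$\mathbb E(T-\tau)^2\ge\mathbb E\,\mathrm{Var}[\tau\mid\text{transcript}]\ge2(D-m)\frac r{16}\ge\frac{Dr}{16}.\qquad∎$$

We now restrict the input to the class. Take $D=C_0m$ for a large absolute integer $C_0$. Larger dimensions follow by padding with zeros. Consider either case of Lemma A.5 with $r\le2m$, and define

$$\mathcal E=\big\{Dr/2\le\tau\le2Dr,\ \ \|W\|_\infty\le5\sqrt D\big\}.$$

Standard chi-squared and Gaussian operator norm tail bounds give $\mathbb P(\mathcal E^c)\le3e^{-D/16}$.

Clip $T$ to $[Dr/2,2Dr]$, which cannot increase its error on $\mathcal E$. Then $\mathbb E(T-\tau)^4=O((Dr)^4)$, so Cauchy–Schwarz gives

$$\mathbb E\big[(T-\tau)^2\mathbf 1_{\mathcal E^c}\big]=O\big((Dr)^2e^{-D/32}\big).$$

Since $r\le D$, this is at most $Dr/32$ when $C_0$ is large enough. Applying Lemma A.5 to the clipped estimator yields

$$\mathbb E\Big[\frac{(T-\tau)^2}{\tau^2}\mathbf 1_{\mathcal E}\Big]\ge\frac1{128\,Dr}. \tag{6}$$

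In case (i), $K=0$. In case (ii), on $\mathcal E$,

$$\frac{\|K\|_q}{\tau}\le\frac{D^{1/q}\cdot2\sqrt D\cdot5\sqrt D}{Dr/2}=\frac{20D^{1/q}}r.$$

Put $r_*=\max\{2\ell,\lceil20D^{1/q}/\kappa\rceil\}$, with $r_*=\infty$ if $\kappa=0$. Use case (ii) with $r=r_*$ if $r_*\le2m$, and case (i) otherwise. Either way $A\in\mathcal A_q(\kappa)$ on $\mathcal E$. Equation 6 then gives, for an absolute $c>0$,

$$\mathcal R_q(m,\ell,\kappa)\ge\frac1{128D\min\{r_*,2m\}}\ge\frac cm\Big(\frac1m+\min\Big\{\frac1{\ell+1},\frac\kappa{m^{1/q}}\Big\}\Big)\ge c\,\Phi_q(m,\ell,\kappa).\qquad∎$$

### A.4 Proof of Proposition 5.4

With $m=3n$, the variance of Hutch++ is $\frac2n\mathbb E\|PSP\|_F^2\le6\tau^2/m$. For $q\le2$, combine this with Proposition 5.1 at $s=1$, using the first bound alone when $n<4$. The relative variance is $O(\Phi_q(m,0,\kappa))$, and Theorem 5.3 gives the first assertion.

For $q>2$, let $D$ be even and let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Take

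$$A=e_1e_1^\top+\sigma J,\qquad\sigma=\kappa D^{-1/q}.$$

Then $\tau=1$ and $\|K\|_q=\kappa$. Fix $n$ and let $D\to\infty$. We have $\Omega^\top\Omega/D\to I$ in probability and $\sigma\sqrt D\to\infty$. Therefore

$$\sigma_{\min}(A\Omega)\ge\sigma\,\sigma_{\min}(\Omega)-|\Omega^\top e_1|\to\infty$$

in probability. Meanwhile $|\Omega^\top A^\top e_1|$ is bounded in probability, because $|A^\top e_1|\le1+\kappa$. It follows that

$$|Q^\top e_1|\le\frac{|\Omega^\top A^\top e_1|}{\sigma_{\min}(A\Omega)}\to0$$

in probability. The variance equals $\frac2n\mathbb E(1-|Q^\top e_1|^2)^2$, which tends to $6/m$ by bounded convergence. ∎

### A.5 Proof of Theorem 5.5

The case $m=D$ is immediate, so assume $m<D$. Let $\beta\sim\mathrm{Beta}(m/2,(D-m)/2)$. Its moments are

$$\mathbb E\beta=\frac mD,\qquad\mathbb E\beta^2=\frac{m(m+2)}{D(D+2)}.$$

Hence

$$R_*:=\min_a\mathbb E(a\beta-1)^2=1-\frac{(\mathbb E\beta)^2}{\mathbb E\beta^2}=\frac{2(D-m)}{D(m+2)},$$

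with minimizer $a=(D+2)/(m+2)$.

**Upper bounds.** The ratio $\mathrm{Tr}(V^\top AV)/\tau$ is a convex combination of the variables $|V^\top w_i|^2$, where the $w_i$ are unit eigenvectors of $S$. Each has the law of $\beta$. By convexity, $a\,\mathrm{Tr}(V^\top AV)$ has relative risk at most $\mathbb E(a\beta-1)^2$. The two stated values of $a$ give the two upper bounds.

**Masking the range.** Fix an estimator and its seed. We may assume that it makes exactly $m$ orthonormal queries $v_1,\dots,v_m$. For $\Lambda>1$, draw

$$A=\lambda ww^\top+\sigma W.$$

Here $\lambda$ has density $1/(2\lambda\ln\Lambda)$ on $[1/\Lambda,\Lambda]$, $w$ is uniform on the unit sphere, and $W$ is standard skew, all independently. Clip $T$ to $[1/\Lambda,\Lambda]$. This cannot increase the loss $(T/\lambda-1)^2$, and bounds it by $\Lambda^4$.

Put $z_i=\sqrt\lambda\,w^\top v_i$, and let $P_i$ project onto the complement of $v_1,\dots,v_i$. As in Lemma A.5, the unqueried block of $W$ remains standard. Thus $P_iWv_i\sim N(0,P_i)$ given $\lambda$, $w$ and the earlier answers. By Equation 3, the answers $y_i=Av_i$ can be generated as

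$$y_i=\sum_{j<i}(2z_iz_j-v_i^\top y_j)v_j+z_i^2v_i+P_i\big(\sqrt\lambda\,z_iw+\sigma\xi_i\big), \tag{7}$$

where the $\xi_i$ are fresh standard Gaussian vectors.

Define an ideal experiment by deleting $\sqrt\lambda\,z_iw$ from Equation 7. Given $\lambda$, $w$ and a common history, the two laws of $y_i$ are Gaussians on the same affine subspace with the same covariance. By the chain rule, the Kullback–Leibler divergence between the transcripts, given $\lambda$ and $w$, is at most

$$\frac{\lambda}{2\sigma^2}\,\mathbb E\sum_iz_i^2\le\frac{\Lambda^2}{2\sigma^2}.$$

By Pinsker's inequality, the two risks differ by at most $\Lambda^5/(2\sigma)$. It suffices to bound the ideal risk uniformly in $\sigma$ and then let $\sigma\to\infty$.

**Reduction to one scalar.** In the ideal experiment, condition on all the $\xi_i$. Then $v_i$ is a function of $z_1,\dots,z_{i-1}$, and $T$ is a function of $z=(z_1,\dots,z_m)$.

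Given $\lambda$ and the first $i-1$ coordinates of $z$, the component of $w$ orthogonal to $v_1,\dots,v_{i-1}$ is uniform on a sphere. By induction, $(w^\top v_i)_{i\le m}$ has the law of the first $m$ coordinates of $w$, whatever the value of $\lambda$. Hence $z=\sqrt{\lambda\beta}\,\theta$, where $\theta$ is a uniform unit vector and $\lambda,\beta,\theta$ are independent. After also conditioning on $\theta$, we have $T=h(\lambda\beta)$ for some function $h$.

**The scalar problem.** Fix $\eta\in(0,1)$ and take $\Lambda$ with $\eta\Lambda^2>1$. Substituting $x=\lambda\beta$, the risk is

$$\frac1{2\ln\Lambda}\,\mathbb E_\beta\int_{\beta/\Lambda}^{\beta\Lambda}\Big(\frac{h(x)}x\beta-1\Big)^2\frac{dx}x.$$

When $\beta\ge\eta$, the range of integration contains $[1/\Lambda,\eta\Lambda]$. The risk is therefore at least

$$\Big(1-\frac{\ln(1/\eta)}{2\ln\Lambda}\Big)\min_a\mathbb E\big[(a\beta-1)^2\mathbf 1_{\beta\ge\eta}\big].$$

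This bound does not depend on $h$ or $\sigma$. The minimum equals

$$\mathbb P(\beta\ge\eta)-\frac{(\mathbb E[\beta\mathbf 1_{\beta\ge\eta}])^2}{\mathbb E[\beta^2\mathbf 1_{\beta\ge\eta}]}.$$

Letting $\sigma\to\infty$, then $\Lambda\to\infty$, and then $\eta\to0$ shows that the worst-case risk is at least $R_*$.

**Unbiased estimators.** Suppose $T$ is unbiased with relative variance at most $v$ on every input. Then $T/(1+v)$ has relative risk at most $v/(1+v)$. Hence $v/(1+v)\ge R_*$, which gives

$$v\ge\frac{R_*}{1-R_*}=\frac{2(D-m)}{m(D+2)}.\qquad∎$$

## B Limitations

The results are worst-case statements about black-box products in exact arithmetic, and we report no experiments. Monotonicity is weaker than the symmetric PSD assumption, but trained networks need not satisfy it. We have not optimized the dependence of $C_q$ on $q$. Corollary 5.6 is a lower bound only, and we do not claim a matching rate for Jacobians that vary along the trajectory.
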